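# A Geometric-Mean Law for Spatial Resolution and Categorical Granularity in Image Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately each level of a hierarchy of class labels can be mapped from pixel-wise measurements. The hierarchy is a fixed finite tree, the class densities are known and have finite pairwise chi-square divergences, and pixels are independent given their classes. The scene is arbitrary apart from a bound, no smaller than the side of the image, on the boundary length at each level. We determine the minimax number of mislabeled pixels at every level to within the square root of a logarithm, and to within a constant for two top-level categories meeting along a Lipschitz horizon. The answer is a finite min–max of weighted geometric means of the boundary lengths, scaled by the noise levels. The constants depend on the tree and on the geometry of the class densities, but not on the image size, the boundary lengths or the noise levels. A linear-time procedure that knows the length bounds attains the upper bound at all levels at once. A Gaussian example with three levels shows that full adaptation to these bounds is impossible.

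*Index Terms* - Categorical hierarchy; land cover characterization; minimax risk; moment matching; nested mixture models.

## 1 Introduction

Land cover labels form a hierarchy, and its levels occupy space differently. A forest may extend for kilometers while its species alternate every few pixels. Kolaczyk, Ju, and Gopal (2005) introduced *mixlets* to choose spatial resolution and categorical granularity together. They identified the quantitative relationship between the two as a subject of ongoing research. They also noted that their Hellinger risk bound speaks only indirectly to the accuracy of the resulting map.

This paper gives a minimax answer to both questions. Suppose that the boundaries between categories of depth $d$ have total length at most $P_d$. One might expect the error at depth $d$ to depend only on $P_d$ and a contrast. In fact it can depend on the boundary lengths at all finer depths, even where the finer classes cannot be mapped.

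Here is the simplest case. Take a two-level hierarchy of Gaussian classes, with fixed means and noise level $\sigma\ge1$, grouped into two coarse categories. Let $q$ be the least degree of a polynomial that is positive at the means of one category and negative at those of the other. On $N$ pixels, with $\sqrt N\le P_1\le P_2$, the minimax number of errors in the coarse map is, up to a constant and a factor of at most $\sqrt{\log N}$,

$$\min\left\{N,\ \ \sigma^qP_1,\ \ \sigma P_1^{1/q}P_2^{1-1/q}\right\}.$$

The second term is the cost when the pure classes may be interwoven arbitrarily. Mapping the pure classes themselves costs $\sigma P_2$. The third term can be smaller than both by a power of $N$.

Our main theorem extends this formula to every finite tree and to general class densities. The degree $q$ is replaced by a finite collection of tree-shaped moments. The hardest scenes are mixtures of mixtures, with one spatial scale for each level of the hierarchy.

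Section 2 states the problem and reviews earlier work. Section 3 introduces nested mixtures and gives the main theorem. Section 4 describes the segmentation procedure. Section 5 contains explicit rates and the example on adaptation, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Background

### 2.1 Spatial and Categorical Scale

The image has $N=n^2$ pixels, where $n\ge4$ is a power of two. A categorical tree $\mathcal T$ has $L$ leaves, the *pure classes*, all at depth $D$. Its root has at least two children, while other internal nodes may have only one. The pure classes have known, distinct densities $g_c$. For a probability vector $\pi$, write $f_\pi=\sum_c\pi_cg_c$.

A *scene* assigns a pure class $c_i$ to each pixel $i$. The measurements $x_i\sim g_{c_i}$ are independent. The *depth-$d$ category* of a pixel is the ancestor of its class at depth $d$. Given *budgets*

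$$n\le P_1\le\cdots\le P_D,$$

let $\mathcal F(P)$ be the set of scenes in which, for every $d$, at most $P_d$ pairs of horizontally or vertically adjacent pixels have different depth-$d$ categories. The number and shape of the regions are otherwise unrestricted. A budget of $2N$ imposes no constraint.

We also consider a horizon model. Let $u,v$ be categories of depth 1 and take $P_1=2n$. The class $\mathcal H_{u,v}(P)$ consists of the scenes in $\mathcal F(P)$ whose depth-1 category at $(i_1,i_2)$ is $u$ for $i_2\le H(i_1)$ and $v$ otherwise. Here $H$ is any function with values in $\{0,\ldots,n\}$ and increments at most one in absolute value.

A multigranular segmentation reports a node of $\mathcal T$ at each pixel. The pixel is *correct at depth $d$* if that node is its true depth-$d$ category or a descendant of it. Let $R_d(\mathcal F)$ be the minimax expected number of incorrect pixels over a class $\mathcal F$, with randomized procedures allowed.

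### 2.2 Related Literature

Kolaczyk, Ju, and Gopal (2005) bound the Hellinger risk of mixlets in a horizon model. Cohen and Le Pennec (2011) give oracle inequalities for spatial mixtures with unknown Gaussian components. For two classes, Girard (2010) bounds the excess misclassification risk of a mixlet plug-in rule by order $(\log N/N)^{1/2}$. The classical theory of boundary estimation (Korostelev and Tsybakov 1993; Mammen and Tsybakov 1995) has a single level of labels. To our knowledge, minimax rates have not been obtained when the levels of a hierarchy have different spatial complexities.

Our lower bound belongs to the tradition of moment matching. For independent samples from a noisy latent-variable model, the sample size needed is of order $\sigma^{2q}$, where $q$ is the first order at which moments differ. See Bandeira, Niles-Weed, and Rigollet (2020), Wu and Yang (2020), and, for general weak-signal models, Balanov, Bendory, and Edidin (2026). The term $\sigma^qP_1$ above is the spatial form of that law. Mixtures with one level of grouping are studied by Vandermeulen and Scott (2019) and Wei and Nguyen (2022).

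Deeper nesting appears in hierarchical exchangeability (Austin and Panchenko 2014) and in multiscale image priors (Bouman and Shapiro 1994). It raises two difficulties for minimax theory. Blocks of intermediate size may be individually informative, so a truncated expansion of the likelihood about pure noise no longer applies. In addition, infinitely many moments may be estimable at once.

We handle the first difficulty by comparing each pixel with a Poisson number of coin tosses. This adapts the channel comparison method of Polyanskiy and Wu (2020); see also Makur and Polyanskiy (2018). We handle the second with the lemma of Higman (1952). Two smaller ideas are also borrowed: a threshold set by the least abundant substructure (Bollobás 1981), and random coloring (Alon, Yuster, and Zwick 1995).

## 3 Modeling Spatial and Categorical Scale Using Nested Mixtures

### 3.1 Features and Noise Levels

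We first separate the geometry of the classes from the strength of the signal. Let $\theta_1,\ldots,\theta_k$ be functions from the pure classes to $[0,1]$, called *features*, with *noise levels* $\sigma_1,\ldots,\sigma_k>0$. Put $Q(\delta)=\sum_a\sigma_a^{-2}(\delta\cdot\theta_a)^2$. We assume that, for some $\kappa\ge1$ and all probability vectors $\pi,\pi'$,

$$\kappa^{-1}Q(\pi-\pi')\ \le\ \chi^2(f_\pi,f_{\pi'})\ \le\ Q(\pi-\pi'),\tag{1}$$

where $\chi^2(f,g)=\int(f-g)^2/g$.

**Proposition 1.**

*(a) Any densities with finite pairwise chi-square divergences satisfy (1) for some features, noise levels and $\kappa$. If all ratios $g_c/g_{c'}$ are at most $\Gamma$, one may take $\kappa=\Gamma^2$.*

*(b) Let $g_c=N(\mu_c,\sigma^2I)$, with distinct $\mu_c\in[0,1]^p$ and $\sigma\ge1$. Then (1) holds with the monomials $\mu^\alpha$, $1\le|\alpha|\le L-1$, as features and with noise levels $b\sigma^{|\alpha|}$. The constants $b$ and $\kappa$ depend only on the means.*

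*(c) For any features that distinguish the classes and any $\sigma_a\ge1$, some densities satisfy (1) with $\kappa=2k$.*

### 3.2 Textures and Their Moments

A mixlet describes a region of category $v$ by a distribution on the pure classes below $v$. We take a distribution at every level.

**Definition 1 (Textures).** *For a pure class $c$, let $X(c)=\{c\}$. For an internal node $v$, let $X(v)$ be the set of Borel probability measures on the disjoint union of the $X(w)$ over the children $w$ of $v$. The elements of $X(v)$ are the textures of $v$.*

Each $X(v)$ is compact and convex in the weak topology.

A texture generates a random scene as follows. Let $v$ have depth $e$, and choose powers of two $r_e\ge\cdots\ge r_D\ge1$. Call a dyadic square of side $r_d$ a *$d$-block*. Give an $e$-block the texture $\xi\in X(v)$. Then let each $(d+1)$-block independently draw its texture from the texture of the $d$-block containing it. The $D$-blocks receive pure classes. When $r_{e+1}=1$, this is a mixlet region.

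**Definition 2 (Patterns and moments).** *A pattern of level $D$ is a feature index $a$, with moment $m_a(c)=\theta_a(c)$. A pattern of level $d<D$ is a nonempty finite multiset $\tau=[\tau_1,\ldots,\tau_m]$ of patterns of level $d+1$. Its moment at a texture $\xi$ of depth $d$ is*

$$m_\tau(\xi)=\int\prod_{l=1}^m m_{\tau_l}(\eta)\,\xi(d\eta).$$

For example, when $D=3$ the pattern $[[a,a]]$ gives the overall mean of $\theta_a^2$. The pattern $[[a],[a]]$ gives the mean square of the local average of $\theta_a$. All moments are continuous and affine in $\xi$.

We view a pattern as a rooted tree whose leaves, called *tips*, carry features. A *subpattern* $\tau'\preceq\tau$ keeps a nonempty set of tips and their ancestors. A set of patterns is *hereditary* if it contains the subpatterns of its members.

Let $u,v$ be siblings of depth $e$. A *separator* is a finite hereditary set $\mathcal S$ of level-$e$ patterns such that no $\xi\in X(u)$ and $\xi'\in X(v)$ have equal moments for all $\tau\in\mathcal S$. This notion involves only the tree and the features.

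### 3.3 Theoretical Evaluation: The Minimax Risk

Let $\tau$ have level $e$, with $s$ tips carrying features $a_1,\ldots,a_s$. Let $\nu_d$ be its number of vertices at level $d$, with $\nu_{e-1}=0$, and put $j_d=\nu_d-\nu_{d-1}$. Then $j_e=1$ and $\sum_dj_d=s$. Let $h(\tau)$ be the largest $d$ with $j_d>0$. Define

$$G_\tau=\Big(\prod_{l=1}^s\sigma_{a_l}\prod_{d=e}^DP_d^{\,j_d}\Big)^{1/s},\qquad A_\tau=\max\{G_\tau,\,P_{h(\tau)}\}.$$

The *critical area* of the siblings $u,v$ is

$$A(u,v)=\min_{\text{separators }\mathcal S}\ \max_{\tau\in\mathcal S}A_\tau.\tag{2}$$

Let $A_d$ be the largest value of $\min\{N,A(u,v)\}$ over pairs of siblings of depth at most $d$.

**Theorem 1.** *Assume (1). There is a constant $C$, depending only on $\mathcal T$, the features and $\kappa$, such that the following hold for all $n$, all noise levels and all budgets $n\le P_1\le\cdots\le P_D$.*

*(a) Each pair of siblings has at least one separator and only finitely many that are minimal under inclusion. Thus (2) is a finite min–max.*

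*(b) For every depth $d$,*

$$C^{-1}A_d\ \le\ R_d(\mathcal F(P))\ \le\ C\,A_d\sqrt{1+\log(N/A_d)}.$$

*One segmentation, which uses the budgets and takes $O(N)$ arithmetic operations and density evaluations, attains the upper bound for all $d$ simultaneously.*

*(c) In the horizon model,*

$$C^{-1}\min\{N,A(u,v)\}\ \le\ R_1(\mathcal H_{u,v}(P))\ \le\ C\min\{N,A(u,v)\}.$$

In particular, with the tree, the features and $\kappa$ fixed, depth $d$ can be mapped with a vanishing fraction of errors if and only if $A_d/N\to0$.

The formula can be read as follows. A texture covering an area $A$ stays within budget if its $d$-blocks have side about $r_d=A/P_d$. The information that one $e$-block carries about the pattern $\tau$ is measured by

$$I_\tau=\prod_{d=e}^Dr_d^{2j_d}\Big/\prod_{l=1}^s\sigma_{a_l}^2.$$

This exceeds one when $A>G_\tau$. The further condition $A>P_{h(\tau)}$ says that the blocks have room for the distinct pixels that the pattern needs. So $A(u,v)$ is the area at which the estimable moments first separate the two categories. For later use, note that for a pattern of level $d$,

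$$I_a=r_D^2/\sigma_a^2,\qquad I_{[\tau_1,\ldots,\tau_m]}=(r_d/r_{d+1})^2\prod_lI_{\tau_l}.\tag{3}$$

## 4 Image Segmentation Using Nested Moments

### 4.1 Comparing Two Categories

Fix siblings $u,v$ of depth $e$. Write $A=A(u,v)$, and let $\mathcal S$ be a minimal separator attaining (2). The moment vectors of $X(u)$ and $X(v)$ form disjoint compact convex sets in $\mathbb R^{\mathcal S}$. Hence there is a function

$$\Phi=\beta_0+\sum_{\tau\in\mathcal S}\beta_\tau m_\tau$$

with $\Phi\ge1$ on $X(u)$ and $\Phi\le-1$ on $X(v)$. We fix one such function for each minimal separator. Let $M$ be the largest number of tips of a pattern in $\mathcal S$. Let $r_d$ be the least power of two that is at least $\max\{1,KA/P_d\}$, where $K$ is a large constant.

Condition (1) provides *scores* $S_a(x)$, constructed in Section 7.5, such that under every $g_c$

$$E\,S_a=\theta_a(c),\qquad \operatorname{Var}S_a\le\kappa L\sigma_a^2.\tag{4}$$

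Color the pixels independently and uniformly with $1,\ldots,M$. To the $l$-th tip of $\tau$ attach the image

$$y_i^{(l)}=M\,\mathbf 1\{i\text{ has color }l\}\,S_{a_l}(x_i).$$

The value of this tip on a $D$-block is the block average of $y^{(l)}$. The value of a level-$d$ vertex on a $d$-block is the average, over its $(d+1)$-blocks, of the product of the values of its children. Let $\hat m_\tau(B)$ be the value of the root on the $e$-block $B$. The block votes for $u$ if $\beta_0+\sum\beta_\tau\hat m_\tau(B)>0$, and for $v$ otherwise.

### 4.2 Extracting a Segmentation

If $A\le N$, let $t$ be the least power of two with $t^2\ge8\{1+\log(N/A)\}$. Divide the image into dyadic *windows* of side $tr_e$. The category with a strict majority of the votes in a window wins the contest between $u$ and $v$ throughout that window. If $A>N$ or $tr_e>n$, there is no winner.

Run this contest for every pair of siblings. At each pixel, start from the root and repeatedly move to the child that beats all its siblings. When there is no such child, report the current node. Each contest uses its own block sizes and takes $O(N)$ operations.

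In the horizon model we use no windows. In each column of 1-blocks, label the blocks below a cut as $u$ and the rest as $v$, choosing the cut that disagrees with the fewest votes. If $r_1>n$, report the root.

Since (2) is homogeneous of degree one in $P$, the block sizes depend on the budgets only through their ratios. Replacing $\log(N/A)$ by $\log N$ in the choice of $t$, and running each contest whenever its windows fit, gives a procedure that needs only these ratios. Its risk is at most $CA_d\sqrt{\log N}$.

## 5 Illustrations

When the densities are fixed, the rate is set by the first depth at which the two categories cannot imitate each other by mixing.

**Corollary 1.** *Fix densities with finite pairwise chi-square divergences, and siblings $u,v$ of depth $e$. Let $h\ge e$ be the least depth such that no mixture within a single depth-$h$ category of $u$ has the same density as a mixture within a single depth-$h$ category of $v$. Then $A(u,v)\asymp P_h$, with constants depending on the tree and the densities.*

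When the noise is large, several depths interact.

**Corollary 2.** *Take the Gaussian classes of Proposition 1(b), with $D=2$, and let $u,v$ have depth 1. Let $q$ be the least degree of a polynomial that is positive at the means below $u$ and negative at the means below $v$. Then, uniformly in $\sigma\ge1$ and $P$,*

$$A(u,v)\asymp\min\{\sigma^qP_1,\ \sigma P_1^{1/q}P_2^{1-1/q}\}.$$

For instance, let *forest* consist of two species with means $0$ and $1$, and let *brush* have mean $1/2$, so that $q=2$. Take $P_1=n$, $P_2=n^{3/2}$ and $\sigma=n^{2/3}$. The species cannot be mapped consistently, since $\sigma P_2>N$. Without the constraint $P_2$, forest could not be mapped either, since $\sigma^2P_1>N$. With that constraint, forest can be mapped with an error fraction of $N^{-1/24}$, up to a logarithm.

The next result shows that every shape of pattern occurs in some rate.

**Theorem 2.** *Let $\tau$ be any level-1 pattern whose tips carry the distinct features $1,\ldots,k$. There are a tree with $2^k$ pure classes, features, and two depth-1 categories $u,v$ such that, for all budgets and all $\sigma_a\ge1$,*

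$$A(u,v)=\max_{\tau'\preceq\tau}A_{\tau'}.$$

*For the complete binary pattern with common noise level $\sigma$, this is*

$$\max\Big\{P_D,\ \ \sigma\,P_1^{\,2^{1-D}}\prod_{d=2}^DP_d^{\,2^{d-1-D}}\Big\}.$$

Thus the accuracy of the coarsest map can depend polynomially on the boundary length at every depth.

Finally, some knowledge of the budgets is necessary.

**Theorem 3.** *There is a tree of depth three with eight Gaussian classes, whose means in $\mathbb R^2$ are fixed, with the following property. For $\sigma=16^j$ and $n=64^j$, $j\ge1$, there are budgets $P,P'$ such that*

$$\frac{R_1(\mathcal F(P))}N\le CN^{-1/24}\sqrt{\log N},\qquad \frac{R_1(\mathcal F(P'))}N\le CN^{-1/6}\sqrt{\log N},$$

*whereas*

$$\frac{R_1(\mathcal F(P)\cup\mathcal F(P'))}N\ \ge\ \frac12-CN^{-1/12}.$$

Each of the two classes can be mapped at a polynomial rate. Over their union, no procedure is asymptotically better than guessing.

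## 6 Discussion

The resolution at which a category can be mapped depends on the spatial scales of the categories inside it, and Theorem 1 identifies that dependence. Kolaczyk, Ju, and Gopal (2005) suggested hierarchical priors carrying substantive information about scale. Our results support both parts of that suggestion. Nested mixtures supply the hardest scenes, up to the factors in Theorem 1, and by Theorem 3 the data cannot always replace prior information about scale.

Several limitations remain. Outside the horizon model, our bounds differ by the square root of a logarithm. The constant in the upper bound depends on the features, so we do not treat a growing number of classes. The finiteness proof gives no general bound on the size of the minimal separators. Finally, our loss is defined by the true class of each pixel. It does not score the boundary between a mixed stand and a pure stand of one of its own components.

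## 7 Appendix

Throughout, $\delta$ is a vector indexed by the pure classes with $\sum_c\delta_c=0$, and $\bar g=L^{-1}\sum_cg_c$. The value of $C$ may change from line to line.

### 7.1 Proof of Proposition 1

(a) Put $f=f_\pi-f_{\pi'}$ and $\|f\|^2=\int f^2/\bar g$. Then

$$L^{-1}\|f\|^2\le\chi^2(f_\pi,f_{\pi'})\le\max_c\int f^2/g_c.$$

By equivalence of norms in finite dimensions, the divergence is comparable to $\|f\|^2$. Under the ratio bound, it lies between $\Gamma^{-1}\|f\|^2$ and $\Gamma\|f\|^2$. Take an orthonormal basis $\psi_a$ of the span of the functions $g_c/\bar g-1$ in $L^2(\bar g)$. Then $\|f\|^2=\sum_a(\int\psi_af)^2$. The functions $c\mapsto\int\psi_ag_c$, rescaled affinely into $[0,1]$, are the required features.

(b) Put $\delta=\pi-\pi'$ and $Q_0=\sum_{1\le|\alpha|<L}\sigma^{-2|\alpha|}(\delta\cdot\mu^\alpha)^2$. Let $\bar\mu=\sum\pi'_c\mu_c$. By Jensen's inequality, $f_{\pi'}$ is at least $\exp(-p/2)$ times the $N(\bar\mu,\sigma^2I)$ density. The usual Gaussian calculation (as in Wu and Yang 2020) gives

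$$\chi^2(f_\pi,f_{\pi'})\le C\sum_\alpha\frac{\{\sum_c\delta_c(\mu_c-\bar\mu)^\alpha\}^2}{\alpha!\,\sigma^{2|\alpha|}}.$$

By the binomial theorem, the terms with $|\alpha|<L$ sum to at most $CQ_0$. The rest sum to at most $C\sigma^{-2L}\|\delta\|_1^2$. This is also at most $CQ_0$, because polynomial interpolation expresses each $\delta_c$ as a fixed combination of the $\delta\cdot\mu^\alpha$ with $|\alpha|<L$.

Conversely, the Hermite polynomial $\sigma^{|\alpha|}\mathrm{He}_\alpha(x/\sigma)$ has mean $\mu_c^\alpha$ and second moment at most $C\sigma^{2|\alpha|}$ under $g_c$. Cauchy–Schwarz gives $Q_0\le C\chi^2(f_\pi,f_{\pi'})$.

(c) For each $a$, put masses $\{1+2\theta_a(c)\}/(8k\sigma_a^2)$ and $\{3-2\theta_a(c)\}/(8k\sigma_a^2)$ on two points reserved for $a$. Put the remaining mass on one further point. Direct calculation shows that the divergence lies between $Q/(2k)$ and $2Q/(3k)$. ∎

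### 7.2 Proof of Theorem 1(a)

By (1), distinct classes have distinct feature vectors. For $e=D$, a single feature is therefore a separator. For $e<D$, take a polynomial in the features that equals 1 below $u$ and 0 below $v$. Its mean under a texture is an affine combination of moments of patterns $[\cdots[a_1,\ldots,a_m]\cdots]$. These patterns and their subpatterns form a separator.

A quasi-order is a *well-quasi-order* if every infinite sequence has $y_i\preceq y_j$ for some $i<j$. Higman's lemma implies that finite multisets over a well-quasi-ordered set are well-quasi-ordered, where $Y\preceq Y'$ means that some injection sends each member of $Y$ to a member of $Y'$ that is at least as large.

The features form a finite set, and the subpattern order at each level is the multiset order over the next level. By induction, the level-$e$ patterns are well-quasi-ordered. One more application covers finite sets of patterns. For hereditary sets, $\mathcal S\preceq\mathcal S'$ implies $\mathcal S\subseteq\mathcal S'$. Hence there cannot be infinitely many minimal separators. ∎

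### 7.3 Two Lemmas on Indistinguishability

A *probe* of feature $a$, at a pixel with mixing weights $\pi$, is a coin showing heads with probability $\pi\cdot\theta_a$. In the *probe experiment*, each pixel independently receives a Poisson$(\sigma_a^{-2})$ number of probes of each feature $a$. Given the weights, all tosses are independent.

**Lemma 1.** *Let $U\in\{-1,1\}$ and the weights $(\pi_i)$ have any joint law. Given them, let $x_i\sim f_{\pi_i}$ independently. The minimum mean squared error for estimating $U$ from the probes is no larger than that from $(x_i)$.*

*Proof.* Let $T$ be a bounded function and put $w_c=\int Tg_c$. For $\pi$ in the interior of the simplex and small $\delta$, Cauchy–Schwarz and (1) give

$$(\delta\cdot w)^2\le\operatorname{Var}_\pi(T)\,\chi^2(f_{\pi+\delta},f_\pi)\le\operatorname{Var}_\pi(T)\,Q(\delta).$$

The outer inequality extends to all $\delta$ by homogeneity and to all $\pi$ by continuity. By the Riesz theorem, there are coefficients $z_0,\ldots,z_k$, linear in $w$, such that for every $\pi$

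$$E_\pi T=z_0+\sum_{a=1}^kz_a\frac{\pi\cdot\theta_a}{\sigma_a},\qquad\sum_{a=1}^kz_a^2\le\operatorname{Var}_\pi(T).$$

The numbers $Y_a$ of heads at a pixel are independent Poisson variables with means $\pi\cdot\theta_a/\sigma_a^2$. Hence, for every $\pi$, the statistic $z_0+\sum_az_a\sigma_aY_a$ has the same mean as $T$ and no larger variance.

Apply this replacement to the estimator $E(U\mid x)$, one pixel at a time, holding its other arguments fixed. The result remains bounded in the remaining measurements for fixed counts. Conditionally on $U$, the weights and the other arguments, each step preserves the mean and does not increase the variance. It therefore does not increase the mean squared error. ∎

**Lemma 2.** *Fix block sides with $r_e\ge2$, and let $h$ be the greatest depth with $r_h\ge2$. Let a fair coin choose which of two depth-$e$ textures $\xi,\xi'$ generates the scene on an $e$-block. Let $\mathcal W$ be a set of level-$e$ patterns such that every $\tau$ with $h(\tau)\le h$ and $m_\tau(\xi)\ne m_\tau(\xi')$ has a subpattern in $\mathcal W$. Then any guess of the coin from the measurements errs with probability at least*

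$$\frac12\Big\{1-\Big(\sum_{\tau\in\mathcal W}I_\tau\Big)^{1/2}\Big\}.$$

*Proof.* Write $U=\pm1$ for the coin. Given the textures of the $h$-blocks, the measurements are independent with $x_i\sim f_{\pi_i}$, where $\pi_i$ is the overall class distribution of the texture of the $h$-block containing $i$. We analyze the probe experiment for these weights. The positions and features of the probes are independent of $U$ and of the textures.

To any set of probes we attach a list of level-$d$ patterns in each $d$-block, for $e\le d\le h$.

- In an $h$-block, the list has one single-tip pattern $[\cdots[a]\cdots]$ for each probe of feature $a$.
- For $d<h$, each $(d+1)$-block with a nonempty list $\tau_1,\ldots,\tau_m$ contributes the entry $[\tau_1,\ldots,\tau_m]$ to the list of the $d$-block containing it.

Every entry satisfies $h(\tau)\le h$. Given that a block has texture $\eta$, the probability that all probes of the set in that block show heads is $\prod m_\tau(\eta)$, taken over its list. This follows by induction from Definition 2.

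Let $\Omega$ be the event that, for the set of all probes, some entry in the list of the $e$-block has a subpattern in $\mathcal W$. Removing probes deletes entries or replaces them by subpatterns. So, outside $\Omega$, every subset of the probes has the same probability of showing all heads under $\xi$ and $\xi'$. These probabilities determine the joint law of the tosses. Hence the posterior mean of $U$ is zero outside $\Omega$.

Let $Z(\tau)$ count the entries having $\tau$ as a subpattern, in the list of one block of the level of $\tau$. We claim that $EZ(\tau)\le I_\tau$. At level $h$, the expectation is $r_h^2/\sigma_a^2$ for a single-tip pattern and zero otherwise.

Now let $\tau=[\tau_1,\ldots,\tau_m]$ have level $d<h$. A $(d+1)$-block contributes to $Z(\tau)$ only if its list has $m$ distinct entries containing $\tau_1,\ldots,\tau_m$ respectively. The expected number of such ordered tuples is at most $\prod_lEZ(\tau_l)$. For $d+1<h$, this holds because distinct entries come from distinct blocks. For $d+1=h$, it is the formula for Poisson factorial moments. Summing over the $(r_d/r_{d+1})^2$ sub-blocks and using (3) proves the claim.

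Thus $\Pr(\Omega)\le\sum_{\mathcal W}I_\tau$. Lemma 1 gives $E\{E(U\mid x)^2\}\le\Pr(\Omega)$. Any guess $\hat U=\pm1$ therefore has $E(U\hat U)\le\Pr(\Omega)^{1/2}$. ∎

### 7.4 Lower Bounds in Theorem 1

Fix siblings $u,v$ of depth $e$ and put $A=\min\{N,A(u,v)\}$. An error at depth $e$ is an error at every greater depth, so it suffices to force order $A$ errors at depth $e$. Let $\gamma=1/(12kD)$, and let $r_d$ be the largest power of two not exceeding $\max\{1,\gamma A/P_d\}$. Fix a background class $c_0$ below $v$. All scenes below use only classes under $u$ or $v$, so they have no boundaries at depths less than $e$.

**Case 1: $r_e\ge2$.** Let $\mathcal V$ consist of the level-$e$ patterns all of whose subpatterns satisfy $A_\tau<A$. By (2), $\mathcal V$ contains no separator. For every finite subset of $\mathcal V$, some pair in $X(u)\times X(v)$ therefore has equal moments on that subset. By compactness, one pair $\xi,\xi'$ has equal moments on all of $\mathcal V$.

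Apply Lemma 2 with $\mathcal W=\{\tau:h(\tau)\le h,\ A_\tau\ge A\}$. For $d\le h$ we have $2\le r_d\le\gamma A/P_d$, and hence $P_d<A$. So each $\tau\in\mathcal W$ has $G_\tau\ge A$. If it has $s$ tips, then

$$I_\tau\le(\gamma A/G_\tau)^{2s}\le\gamma^{2s}.$$

There are at most $(kD)^s$ patterns with $s$ tips. Indeed, a planar drawing is determined by the features of the tips and the levels at which consecutive tips join. Hence $\sum_{\mathcal W}I_\tau\le\sum_{s\ge1}(kD\gamma^2)^s\le1/4$, and any guess errs with probability at least $1/4$.

Choose $J=\lfloor\gamma A/(12r_e^2)\rfloor$ of the $e$-blocks. Since $P_e\ge n$ and $A\le N$, we have $r_e^2\le\gamma^2A$. Thus $J\ge1$ and $Jr_e^2\ge\gamma A/24$.

In each chosen block take the triangle $\{i_2\le\min(i_1,r_e+1-i_1)\}$, in local coordinates. It has at least $r_e^2/4$ pixels. Independently for each block, toss a fair coin, generate a scene from $\xi$ or $\xi'$ accordingly, and keep that scene on the triangle. Fill the rest of the image with $c_0$.

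A depth-$d$ boundary lies on the edge of a triangle or between $d$-blocks inside one. As $r_d\ge\gamma A/(2P_d)$, the total length is at most

$$J(4r_e+2r_e^2/r_d)\le6Jr_e^2/r_d\le P_d.$$

So the scene belongs to $\mathcal F(P)$. Measurements outside a triangle are independent of its coin and its measurements. Each pixel of each triangle is therefore mislabeled with probability at least $1/4$, and the Bayes risk is at least $\gamma A/384$.

In the horizon model, $Jr_1\le P_1/6\le n$. The chosen blocks can then be placed along the bottom edge, which puts the scene in $\mathcal H_{u,v}(P)$.

**Case 2: $r_e=1$.** Here $A<2P_e/\gamma$. Choose $J=\lfloor\min\{N,P_e/4\}\rfloor\ge\gamma A/16$ pixels, taking them in the bottom row for the horizon model. Give each the class $c_0$ or a fixed class $c_1$ below $u$, by independent fair coins. Give all other pixels the class $c_0$. The budgets are respected.

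Let $\delta$ be the difference of the point masses at $c_1$ and $c_0$, and let $\pi'$ be uniform. By (1) and the data processing inequality,

$$Q(\delta/L)\le\kappa\,\chi^2(\pi'+\delta/L,\pi')=2\kappa/L.$$

Hence $\chi^2(g_{c_1},g_{c_0})\le2\kappa L$. Since $\int\min(f,g)\ge1/\{2+2\chi^2(f,g)\}$, each chosen pixel is mislabeled with probability at least $1/(4+8\kappa L)$. ∎

### 7.5 Upper Bounds in Theorem 1

We use the notation of Section 4. By part (a), the quantities $M$ and $\beta=\sum_{\mathcal S}|\beta_\tau|$ take only finitely many values.

**Scores.** Taking $\pi'$ uniform in (1) and using homogeneity gives

$$(\delta\cdot\theta_a)^2\le\kappa\sigma_a^2\int\Big(\sum_c\delta_cg_c\Big)^2\Big/\bar g.$$

The Riesz theorem yields a linear combination $S_a$ of the $g_c/\bar g$ with $\int S_a^2\bar g\le\kappa\sigma_a^2$ and $\sum_c\delta_c\int S_ag_c=\delta\cdot\theta_a$ for all $\delta$. Adding a constant and using $g_c\le L\bar g$ gives (4).

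**Estimation in one block.** Since $A_\tau\le A$ on $\mathcal S$, the block sizes satisfy

$$I_\tau\ge K^2,\qquad r_{h(\tau)}\ge K\qquad(\tau\in\mathcal S).\tag{5}$$

Expanding the nested averages shows that $\hat m_\tau(B)$ is the mean of $\prod_ly^{(l)}_{i_l}$ over a random tuple of pixels. To draw the tuple, assign $B$ to the root of $\tau$. Each vertex of level $d<D$ picks a uniform $(d+1)$-block inside its own block and assigns it to all its children. Each tip picks a uniform pixel in its block.

Every $i_l$ is uniform on $B$, and any two coincide with probability at most $r_{h(\tau)}^{-2}$. Let $m_\tau(B)$ be the mean of $\prod_l\theta_{a_l}(c_{i_l})$ over this tuple. The product $\prod_ly^{(l)}_{i_l}$ is unbiased when the pixels are distinct and is zero otherwise. Therefore

$$|E\hat m_\tau(B)-m_\tau(B)|\le M^2/K^2.$$

Now condition on the colors. The children of a vertex use disjoint sets of pixels, as do different blocks, and all conditional means lie in $[0,M^M]$. For independent variables,

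$$\operatorname{Var}\prod_lW_l=\sum_{F\ne\emptyset}\ \prod_{l\in F}\operatorname{Var}W_l\prod_{l\notin F}(EW_l)^2.$$

Induction on the level, using (3) and (4), bounds the conditional variance of $\hat m_\tau(B)$ by $C\sum_{\tau'\preceq\tau}1/I_{\tau'}$. This is at most $C/K^2$ by (5), because $\mathcal S$ is hereditary.

Changing one color changes the conditional mean by at most $M^{M+1}/r_e^2$. By the Efron–Stein inequality, that mean has variance at most $C/r_e^2\le C/K^2$. We may therefore fix $K$ so that

$$E\Big[\sum_\tau\beta_\tau\{\hat m_\tau(B)-m_\tau(B)\}\Big]^2\le\frac1{32}.\tag{6}$$

**Approximation by a texture.** Consider a labeled square of side $r$ with $\ell$ discordant adjacent pairs. At most $r\ell$ of its pixels differ from the most frequent label. To see this, join two independent uniform pixels along the row of the first and the column of the second. A given adjacent pair is on this path with probability at most $1/r$. So the two labels differ with probability at most $\ell/r$. That probability is at least the fraction of pixels outside the most frequent label.

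Call a pixel *typical* if, for each $d>e$, its depth-$d$ category is the most frequent one in its $d$-block, with ties broken in a fixed way. The number of atypical pixels is at most

$$\sum_{d>e:\ r_d>1}r_dP_d\le2KDA.\tag{7}$$

Put $\epsilon=1/(2M\beta)$. For $w\in\{u,v\}$, call an $e$-block *$w$-clean* if all but a fraction $\epsilon$ of its pixels are typical and of category $w$.

Assign $w$ to a $w$-clean block $B$ and proceed downward. Give each sub-block its most frequent category if that is a child of the category assigned to its parent block, and any such child otherwise. Typical pixels of category $w$ keep their classes. Since each $i_l$ is uniform, this modification changes each $m_\tau(B)$ by at most $M\epsilon$.

The nested empirical distributions of the modified scene form a texture in $X(w)$, whose moments are the modified values of $m_\tau(B)$. Consequently $\beta_0+\sum\beta_\tau m_\tau(B)$ has the sign corresponding to $w$ and absolute value at least $1/2$. By (6), a $w$-clean block votes against $w$ with probability at most $1/8$. Votes of different blocks are independent.

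**General scenes.** The bound is trivial if $A>N$. It is also trivial if $tr_e>n$, since then $N\le tr_eP_e\le2KtA$.

Otherwise, call a pixel *bad* if it is atypical or its depth-$e$ category is not the most frequent one in its window. There are at most $2KDA+tr_eP_e\le CtA$ bad pixels. The windows in which more than a fraction $\epsilon/8$ of the pixels are bad therefore cover at most $CtA$ pixels.

Take any other window whose most frequent category is some $w\in\{u,v\}$. At least $7/8$ of its blocks are $w$-clean, so the expected fraction of votes against $w$ is at most $1/4$. By Hoeffding's inequality, $w$ fails to win with probability at most $\exp(-t^2/8)\le A/N$.

It follows that the expected number of pixels of category $u$ or $v$ whose category fails to win this contest is at most $CtA$. A pixel is correct at depth $d$ if its ancestors of depths at most $d$ win all their contests. Summing over pairs of siblings proves (b), because $z\sqrt{1+\log(N/z)}$ increases on $(0,N]$. The same argument covers the variant at the end of Section 4.2.

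**Horizons.** We have $nr_1\le KA$, so we may assume $r_1\le n$. In one column of blocks, the horizon varies by less than $r_1$. There is thus a cut $z^*$ such that the first $z^*$ blocks lie wholly in $u$ and the blocks beyond $z^*+2$ lie wholly in $v$. Let $b$ count the blocks of the column that are not clean for the label given by $z^*$.

If the selected cut $\hat z$ is at distance $j$ from $z^*$, at least half of the $j$ blocks between them vote against that label. For $j\ge8b$, this has probability at most $2\exp(-j/8)$. Hence $E|\hat z-z^*|\le8b+C$, and the column has at most $r_1^2(8b+C)$ expected errors.

Apart from two blocks per column, every block counted in $b$ has more than $\epsilon r_1^2$ atypical pixels. Summing over the $n/r_1$ columns and using (7) bounds the risk by $C(nr_1+A)\le CA$. This proves (c). ∎

### 7.6 Proofs of the Corollaries

*Corollary 1.* Suppose that two depth-$d$ categories, one in $u$ and one in $v$, share a mixture density. By (1), the two mixtures have the same feature means. Choose textures with these class distributions and lift them to $X(u)$ and $X(v)$ by point masses. Their moments agree whenever $h(\tau)\le d$. Taking $d=h-1$ gives $A(u,v)\ge P_h$ if $h>e$, and this inequality is automatic if $h=e$.

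At depth $h$, the feature means of mixtures within single categories of $u$ and of $v$ form disjoint compact sets. By the Weierstrass theorem, some polynomial is positive on the first and negative on the second. If $h=e$, the sets are convex and the polynomial can be taken affine. Its average over the depth-$h$ textures is an affine combination of moments with $h(\tau)\le h$. This gives a fixed separator on which $A_\tau\le CP_h$. ∎

*Corollary 2.* Consider a pattern $[\alpha_1,\ldots,\alpha_s]$ of total degree $m=\sum|\alpha_l|\ge s$. It has

$$G_\tau=bP_2(\sigma^mP_1/P_2)^{1/s}.$$

By the separating hyperplane theorem, some mixtures below $u$ and $v$ agree in all moments of degree less than $q$. So every separator contains a pattern with $m\ge q$.

If $\sigma^qP_1\le P_2$, this pattern has $A_\tau\ge b\sigma^qP_1$ when $s=1$, and $A_\tau\ge P_2\ge\sigma^qP_1$ when $s>1$. The separator $\{[\alpha]:1\le|\alpha|\le q\}$ attains this order.

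If $\sigma^qP_1>P_2$, then

$$G_\tau\ge bP_2(\sigma^mP_1/P_2)^{1/m}\ge b\sigma P_2(P_1/P_2)^{1/q}.$$

The patterns with at most $q$ tips, all of degree one, form a separator that attains this order. ∎

### 7.7 Proof of Theorem 2

Let the pure classes be the vectors $y\in\{-1,1\}^k$, with $\theta_a=(1+y_a)/2$. Proposition 1(c) supplies densities. A *branch* of a pattern is the subtree rooted at one of its vertices. Define the depth-$d$ category of $y$ by the products of the $y_a$ over the level-$d$ branches of $\tau$. There are two categories $u,v$ of depth 1.

Define *signed moments* by using $y_a$ in place of $\theta_a$. Over a hereditary set of patterns, signed and ordinary moments are affine functions of each other. The signed moment of $\tau$ equals $1$ on one of $X(u),X(v)$ and $-1$ on the other. The subpatterns of $\tau$ therefore form a separator, which gives the upper bound.

For the lower bound, define the *uniform texture* of a category recursively, by giving equal weight to the uniform textures of its children. Call a pattern $\rho$ *active* if its signed moment is nonzero at some uniform texture. Branches of active patterns are active. Let $O(\rho)$ be the set of features that occur in $\rho$ an odd number of times.

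Multiplication by a sign vector $z$ permutes the uniform textures and multiplies the signed moment of $\rho$ by $\prod_{a\in O(\rho)}z_a$. If $z$ has product one on every level-$d$ branch of $\tau$, it fixes each depth-$d$ category. Consequently:

(∗) If $\rho$ is active and has level $d$, then $O(\rho)$ is a union of feature sets of level-$d$ branches of $\tau$.

Every separator contains a pattern $\rho^*$ whose signed moment differs at the uniform textures of $u$ and $v$. This pattern is active and $O(\rho^*)\ne\emptyset$, so $O(\rho^*)=\{1,\ldots,k\}$.

We first show that $h(\rho^*)\ge h(\tau)$. If $h=h(\tau)>1$, some level-$(h-1)$ branch of $\tau$ has two features. One of them is odd in some level-$(h-1)$ branch of $\rho^*$. By (∗), that branch contains both, so $h(\rho^*)\ge h$.

Next put $G=\max_{\tau'\preceq\tau}G_{\tau'}$, and evaluate $I$ at the real numbers $r_d=G/P_d$. Let $V(\rho)=\max_{\rho'\preceq\rho}1/I_{\rho'}$, so that $V(\tau)=1$. With $\lambda=(r_{d+1}/r_d)^2\le1$, equation (3) gives

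$$V([\rho_1,\ldots,\rho_m])=\lambda\max_{F\ne\emptyset}\prod_{l\in F}V(\rho_l).$$

We claim that $V(\rho)\ge\prod_{i=1}^pV(\tau_i)$ whenever $\rho$ is active of level $d$ and $\tau_1,\ldots,\tau_p$, with $p\ge1$, are distinct level-$d$ branches of $\tau$ whose features lie in $O(\rho)$. This is immediate for $d=D$.

For $d<D$, each $V(\tau_i)$ is $\lambda$ times a product over a nonempty selection of its children. By (∗), the features of each selected child $\tau'$ lie in $O(\rho_l)$ for some $l$. Assign the child to one such $l$. Applying the induction hypothesis to each $\rho_l$ that receives a child gives

$$V(\rho)\ge\lambda\prod_{\tau'}V(\tau')\ge\lambda^p\prod_{\tau'}V(\tau')=\prod_{i=1}^pV(\tau_i).$$

The claim yields $V(\rho^*)\ge1$, so some subpattern $\rho'$ of $\rho^*$ has $G_{\rho'}\ge G$. Hence $A(u,v)\ge\max\{G,P_{h(\tau)}\}=\max_{\tau'\preceq\tau}A_{\tau'}$.

Finally, with a common noise level, a pattern with $s$ tips has

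$$G_{\tau'}=\sigma P_D\prod_{d<D}(P_d/P_{d+1})^{\nu_d/s}.$$

Subpatterns of the complete binary pattern satisfy $\nu_d/s\ge2^{d-D}$, with equality for the whole pattern. This gives the displayed special case. ∎

### 7.8 Proof of Theorem 3

The root has children $u$ and $v$. The category $u$ has four children, each containing one pure class, with means

$$(0,\tfrac12),\quad(1,\tfrac12),\quad(\tfrac12,0),\quad(\tfrac12,1).$$

The category $v$ has one child, containing four pure classes with means in $\{0.1,0.9\}^2$. We use the features of Proposition 1(b), writing $a$ for a feature of degree one. Note that $N=\sigma^3$. Put $r=8^j=\sigma^{3/4}$ and

$$P=(n,\,2N/r,\,2N/r),\qquad P'=(n,\,n,\,2N).$$

The function $\sum_a(\mu_a-\frac12)^2$ equals $0.25$ below $u$ and $0.32$ below $v$. So the patterns $[[a]]$ and $[[a,a]]$ form a separator. Under $P$, it gives

$$A(u,v)\le C\max\{\sigma n,\ N/r,\ \sigma\sqrt{nN/r}\}\le CN^{23/24}.$$

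The function $\sum_a(\mu_a-\frac12)^4$ equals $0.0625$ at the four means of $u$ and is at most $0.0512$ on $[0.1,0.9]^2$. So the patterns $[[a],\ldots,[a]]$ with at most four tips also form a separator. Under $P'$, it gives $A(u,v)\le C\sigma n=CN^{5/6}$. Theorem 1 yields both upper bounds.

For the lower bound, take block sides $(n,r,1)$. Let $\xi$ give equal weight to the four children of $u$. Let $\xi'$ draw a uniformly chosen pure class of $v$ with probability $25/32$, and the equal mixture of the four classes otherwise. Scenes generated by $\xi$ lie in $\mathcal F(P)$, and scenes generated by $\xi'$ lie in $\mathcal F(P')$.

In both cases the mean vector of the texture of a 2-block is symmetric about $(\frac12,\frac12)$ and has covariance $\frac18I$. Its moments therefore agree up to order three. Lemma 2 applies with $h=2$, where $\mathcal W$ consists of the patterns $[[\alpha]]$ with $|\alpha|\ge2$ and the patterns $[[a_1],[a_2],[a_3],[a_4]]$. We have

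$$\sum_{\mathcal W}I_\tau\le C(N\sigma^{-4}+Nr^6\sigma^{-8})\le CN^{-1/6}.$$

When a fair coin chooses between $\xi$ and $\xi'$, every pixel is thus mislabeled at depth 1 with probability at least $\frac12-CN^{-1/12}$. ∎
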